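# Sparse recovery using sparse matrices: a jump from constant to quasi-polynomial error

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well all vectors $x\in\mathbb R^n$ can be recovered from a sketch $Ax\in\mathbb R^m$ when $A$ has at most $d$ non-zeros per column. The error is compared, in $\ell_1$, with that of the best $k$-sparse approximation. We take $d\ge4$ to be an even constant and $k<m<n$ to be fixed positive powers of $n$, and we write $n/k=(m/k)^\gamma$.

For $\gamma<d/2$, binary expander matrices are known to give a constant approximation factor. We show that for $d/2<\gamma<d-1$ the best factor, over all real matrices and all decoders, is $n^{\Theta(\log n)}$. In this range exactly sparse vectors can still be recovered, but no polynomial approximation factor is possible.

## 1 Introduction

In sparse recovery one stores a linear sketch $Ax$ of a vector $x$, where $A$ is an $m\times n$ matrix. Let $\sigma_k(x)$ be the $\ell_1$ distance from $x$ to the set of $k$-sparse vectors. We say that $A$ *has approximation factor $C$* if some decoder, efficient or not, maps $Ax$ to a vector $x^\#$ with
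$$\|x-x^\#\|_1\le C\,\sigma_k(x)\qquad\text{for all }x\in\mathbb R^n .$$

Berinde and Indyk [BI08] showed that adjacency matrices of expanders have a constant approximation factor. The time to update such a sketch equals the number $d$ of ones per column. Their bounds use $d=O(\log(n/k))$, while their experiments use constants such as $4$, $8$ and $16$. We ask how far a constant $d$ can be pushed.

Let $k=\lceil n^\kappa\rceil$ and $m=\lceil n^\mu\rceil$ for fixed $0<\kappa<\mu<1$. Put $\gamma=(1-\kappa)/(\mu-\kappa)$, so that $n/k\approx(m/k)^\gamma$. A larger $\gamma$ means a shorter sketch. The analysis of linear programming in [BI08] covers $\gamma<d/6$. With an exhaustive-search decoder, the same matrices work for $\gamma<d/2$ [BGI+08, IR13].

A natural way to go further is to replace the ones by generic real numbers, as in [KDXH09]. Every $k$-sparse vector is then determined by its sketch for all $\gamma<d-1$. One might therefore expect the approximation factor to deteriorate gradually between $d/2$ and $d-1$.

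| Paper | Range | Matrix | Decoder | Conclusion |
|---|---|---|---|---|
| [BI08] | $\gamma<d/6$ | binary | LP | $C=O(1)$ |
| [BGI+08, IR13] | $\gamma<d/2$ | binary | exhaustive | $C=O(1)$ |
| [Nac10] | $\gamma/d$ large | any real | – | no RIP-1 with distortion near 1 |
| [GKM22, HKM23] | $\gamma>d/2$ | any binary | – | $k$ columns dependent mod 2 |
| This paper | $\gamma>\lceil d/2\rceil$ | any real | any | $C\ge n^{\Omega(\log n)}$ |
| This paper | $\gamma<d-1$ | random real | exhaustive | $C\le n^{O(\log n)}$ |

*Figure 1: Results for constant column sparsity $d$, with $k$ and $m$ fixed powers of $n$.*

Earlier lower bounds do not test this expectation. Bounds on the sketch length alone [DIPW10] are vacuous here, since $m\gg k\log n$. Bounds on column sparsity concern restricted isometries [Nac10, NN13, AGR15] or streaming algorithms with bounded word size [LNN15]. The exponent $d/2$ is that of the hypergraph Moore bound [NV08, Fei08], which was proved up to logarithms in [GKM22, HKM23] and in full in [BKN+26, SH26]. That theorem produces short exact dependencies modulo 2. Over the reals, short exact dependencies need not exist in our range.

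We show that the deterioration is abrupt. Theorem 1 says that for fixed $d$ and $\gamma>\lceil d/2\rceil$, every real matrix with at most $d$ non-zeros per column has approximation factor at least $n^{\Omega(\log n)}$. The entries may have any magnitude and precision, and the measurements are noiseless. Theorem 2 gives a matching construction for $\gamma<d-1$. Hence, for even $d\ge4$, the optimal factor is
$$C=\begin{cases}O(1)&\text{if }\gamma<d/2,\\ n^{\Theta(\log n)}&\text{if }d/2<\gamma<d-1.\end{cases}$$
Thus the binary matrices of [BI08] have the optimal exponent, even against competitors that are allowed a factor of $n^{o(\log n)}$. For odd $d$ we leave the interval $d/2\le\gamma\le(d+1)/2$ open.

To prove the lower bound, we round the entries so that the columns fall into classes, each of which behaves like a binary matrix. We show that a sparse vector of measurements can then be cancelled, apart from a small remainder, with a constant number of columns per entry. The rounding error is another sparse vector. It is polynomially smaller, and its support is only a constant factor larger. We can therefore cancel it in turn, and continue for $\Omega(\log n)$ rounds.

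Several ingredients come from earlier work:

- The rescaling in Lemma 3 is a variant of Forster's [For02]. Scaling is used to bound the corank of sparse matrices in [BDWY11].
- The second-moment treatment of spread measures in Lemmas 5 and 6 is in the style of [MNSZ22].
- Lemma 6 combines a Kikuchi graph [WAM19, GKM22] with the standard halving argument of discrepancy theory.
- For locally correctable codes, [KM24] chains sparse constraints together, and [AG24] shortens sparse representations using rainbow cycles.

### 1.1 Notation

We write $|u|$ for the Euclidean norm of a vector $u$, and $\|u\|_0$ for its number of non-zeros. Constants may depend on $d$ and on the fixed exponents, but not on $m$. We always assume that $m$ is large enough.

## 2 Theory

### 2.1 Definitions

Throughout this section $d=2b$ and $0<\xi\le1$ are fixed. The matrix $A$ has at most $d$ non-zeros per column, and
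$$m^\xi\le k\le m,\qquad n\ge m^\xi\,k\,(m/k)^b. \tag{1}$$
By deleting columns we may assume that $n=m^{O(1)}$. Put
$$\omega=\xi/d,\qquad \theta=\xi/(4d),\qquad \ell=\lceil km^{-\omega}\rceil,\qquad \beta=1/(4d^2).$$

**Definition 1.** A matrix is *$C$-stable* if $\|y\|_1\le C\sigma_k(y)$ for every $y$ in its kernel.

A matrix with approximation factor $C$ is $C$-stable, because the zero sketch must be decoded to $0$ [CDD09]. Stability is preserved by deleting columns and by any change that does not enlarge the kernel. By compactness of the unit sphere, every sufficiently small perturbation of a $C$-stable matrix is $2C$-stable.

**Definition 2.** In a *layered matrix* the rows are grouped into *vertices*, the vertices into *layers*, and the layers into two *sides*. All vertices of a layer have the same number of rows, called the dimension of the layer. The dimensions on each side add up to $b$. Each column $e$ is assigned one vertex $e_j$ in each layer $j$, and vanishes outside these vertices.

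To make $A$ layered, take $d$ copies of its rows, $b$ on each side. Put the $j$-th non-zero of each column in the $j$-th copy, and assign any missing vertices arbitrarily. To *merge* a set $J$ of layers on one side, replace them by a single layer whose vertices are the tuples $e_J=(e_j)_{j\in J}$. Each tuple gets private copies of its rows. Neither operation enlarges the kernel.

Let $m_j$ be the number of vertices used in layer $j$. Define $q_j=\max(1,m_j/\ell)$ and $q_J=\prod_{j\in J}q_j$. When $J$ is a whole side, we call $q_J$ a *side product*. Let $q$ be the larger of the two side products.

Among all matrices obtainable by deleting columns and merging layers, fix one whose column set $E$ maximizes $|E|/q^{1+\theta}$. Put $N=|E|$. The initial matrix has $q\le(m/\ell)^b$, so (1) gives
$$N\ge m^{\xi/4}\,k\,q^{1+\theta}. \tag{2}$$
From now on, $N$, $m_j$, $q_j$ and $q$ keep their values for this maximizer.

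### 2.2 Regularity

**Lemma 1.** *Let $E'$ be obtained from $E$ by deleting columns and merging layers. Suppose its side products, in some order, are at most $q/x$ and $q/y$, where $1\le x\le y$. Then $|E'|=O(N/(xy^\theta))$.*

*Proof.* Note that $q/y\ge1$. In the layers of the first side, one after another, keep only the vertices of highest degree. In this way we can bring its product down to $q/y$ while keeping an $\Omega(x/y)$ fraction of $E'$. By maximality, at most $Ny^{-1-\theta}$ columns remain. □

For a set $U$ of vertices, let $\mathrm{wt}(U)$ be its total weight, where a vertex of layer $j$ weighs $1/m_j$.

**Lemma 2.** *For every constant $F\ge2$ there is a constant $K$ with the following property. Call layer $j$ large if $m_j\ge K\ell$. After deleting at most $N/2$ columns:*

*(a) for each non-empty set $J$ of large layers on one side, at most $KN/(\ell q_J)$ columns share a value of $e_J$;*

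*(b) if $U$ lies in the large layers and $\mathrm{wt}(U)\le1/(KF\ell)$, then at most $d^2N\,\mathrm{wt}(U)/F$ columns have two vertices in $U$;*

*(c) each vertex still used in a large layer $j$ has degree at least $N/(4dm_j)$.*

*Proof.* The columns violating (a) for a given $J$ take at most $\ell q_J/K$ values of $e_J$. Merge $J$ and apply Lemma 1 with $x=1$ and $y=K$. This shows that there are $O(NK^{-\theta})$ such columns. We delete them.

Let $i,j$ be large layers on opposite sides. A *clump* is a non-empty set $D$ of at most $N/K$ columns that meets at most $Fm_i|D|/N$ vertices of layer $i$ and at most $Fm_j|D|/N$ vertices of layer $j$. Suppose disjoint clumps cover $N/K$ columns. Then some union of them has size between $N/K$ and $2N/K$. Lemma 1 with $x=y=K/(2F)$ rules this out when $K$ is large. So we can destroy all clumps by deleting fewer than $N/K$ columns for each pair $i,j$.

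Now let $U\neq\emptyset$ be as in (b), and count the columns with $e_i,e_j\in U$. If $i,j$ are on opposite sides, there are fewer than $N\,\mathrm{wt}(U)/F$ of them, since any $\lceil N\,\mathrm{wt}(U)/F\rceil$ would form a clump. If $i,j$ are on the same side, (a) bounds their number by $KN\ell\,\mathrm{wt}(U)^2\le N\,\mathrm{wt}(U)/F$.

Finally, repeatedly delete the columns at any vertex violating (c). This removes at most $N/4$ columns. □

The constant $F$ is chosen in Lemma 4. We keep the name $E$ for the surviving columns and discard unused vertices. The layers that are not large contain $O(\ell)=o(k)$ rows in total. If the matrix is stable, some layer must therefore be large, since otherwise (2) would give a $k$-sparse kernel vector.

From now on, *layer* and *vertex* refer only to large layers. By (2) and (c), all degrees are $\Omega(m^{\xi/4})$.

### 2.3 Scaling

Let $u_{e,v}$ be the part of column $e$ on vertex $v$. Perturb these parts slightly, so that at a vertex of dimension $h$ any $h$ of them are linearly independent. This at most doubles the stability constant.

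**Lemma 3.** *There are invertible matrices $R_v$ such that, with*
$$\nu_e^2=1+\sum_{v\in e}|R_vu_{e,v}|^2,\qquad p_{e,v}=R_vu_{e,v}/\nu_e,$$
*every vertex satisfies*
$$\sum_{e\ni v}p_{e,v}p_{e,v}^{\mathsf T}=\beta\deg(v)\,I. \tag{3}$$
*Moreover, $|p_{e,v}|\le1$, and at least half of the columns have $\nu_e^2\le2$.*

*Proof.* Minimize
$$\Phi=\sum_e\log\nu_e^2-\beta\sum_v\deg(v)\log\big((\det R_v)^2\big).$$
By general position, all but at most $b-1$ columns at $v$ satisfy $|R_vu_{e,v}|\ge a\|R_v\|$, for some $a>0$ that does not depend on $R_v$. Hence
$$\Phi\ge\sum_v\deg(v)\Big[\tfrac1{2d}\log(1+a^2\|R_v\|^2)-\beta\log\big((\det R_v)^2\big)\Big].$$
Since $\beta b<1/(2d)$, each bracket is bounded below, and it tends to infinity if $\|R_v\|\to\infty$ or $\det R_v\to0$. So the minimum is attained.

Differentiating along $e^{sH}R_v$ for symmetric $H$ gives (3). Summing the traces in (3) gives $\sum_e(1-\nu_e^{-2})\le\beta d|E|\le|E|/4$, which proves the last claim. □

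Let $\tilde A$ be the matrix obtained by applying each $R_v$ and dividing each column $e$ by $\nu_e$. Let $P$ be its restriction to the large layers. The next lemma will let us remove a tiny error exactly, up to a subspace of small dimension.

**Lemma 4.** *If $F$ is large enough, there is a subspace $Z$ of dimension $O(\ell m^{\omega/4})$ with the following property. Every vector $u$ on the large layers lies in $Z+Pz$ for some $z$ with $\|z\|_1\le m^{O(1)}\|u\|_1$.*

*Proof.* Let $Z$ be spanned by the eigenvectors of $PP^{\mathsf T}$ with eigenvalue at most $m^{-2b}$. Only the bound on its dimension needs proof.

Take $w\in Z$ with $\max_v|w_v|=1$. There are at most $dm^b$ vertices, so $\|P^{\mathsf T}w\|_\infty\le\sqrt d\,m^{-b/2}$. Put
$$\lambda=6d^2,\qquad s_1=\lceil 2b\log m/\log F\rceil,\qquad U_s=\{v:|w_v|\ge\lambda^{-s}\}.$$
Choose $F$ so that $\sqrt F\ge32d^6$ and $\lambda^{s_1}\le m^{\omega/8}$.

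Let $s<s_1$ and $v\in U_s$. By (3), at least $\beta\deg(v)/2$ columns have $|\langle w_v,p_{e,v}\rangle|\ge|w_v|/(3d)$. Since $\|P^{\mathsf T}w\|_\infty\le|w_v|/(6d)$, each of these columns has another vertex in $U_{s+1}$. By Lemma 2(c), at least $N\,\mathrm{wt}(U_s)/(32d^4)$ columns have two vertices in $U_{s+1}$.

By Lemma 2(b), either $\mathrm{wt}(U_{s+1})>1/(KF\ell)$ or $\mathrm{wt}(U_{s+1})\ge\sqrt F\,\mathrm{wt}(U_s)$. As $\mathrm{wt}(U_0)\ge m^{-b}$, it follows that $\mathrm{wt}(U_{s_1})=\Omega(1/\ell)$. Thus every $w\in Z$ satisfies
$$\max_v|w_v|^2\le O(\ell m^{\omega/4})\sum_v\mathrm{wt}(v)\,|w_v|^2 .$$

Take a basis of $Z$ that is orthonormal for the weighted norm on the right. In each row, the squares of the entries of the basis vectors sum to $O(\ell m^{\omega/4})$. Now sum over the rows with their weights, whose total is at most $d$. This gives $\dim Z=O(\ell m^{\omega/4})$. □

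### 2.4 Derivations

This subsection uses only the incidences between columns and vertices. Let $\mathbf 1_v$ be the indicator vector of a vertex $v$, and put $\mathbf 1_e=\sum_j\mathbf 1_{e_j}$.

**Definition 3.** A *derivation* of a vertex $r$ is one of the following.

- The vertex $r$ itself. This derivation is called *trivial*, and $r$ is its *input*.
- A column $e\ni r$, together with a derivation of $e_j$ for each layer $j$ on the side opposite to $r$. The other vertices of $e$ on the side of $r$ are *outputs*. The inputs and outputs of the sub-derivations are inherited.

The *shape* of a derivation records this tree and its layers, but not its vertices or columns. It determines a list of input and output *slots*. By induction,
$$\mathbf 1_r=\sum_{\text{columns }e}\pm\mathbf 1_e+\sum_{\text{inputs }v}\pm\mathbf 1_v+\sum_{\text{outputs }v}\pm\mathbf 1_v, \tag{4}$$
with signs that depend only on the shape.

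For a slot $a$ in layer $j$, put $q_a=q_j$. For a set $J$ of slots, put $q_J=\prod_{a\in J}q_a$. A measure $\rho$ on tuples $X=(X_a)$ is *$t$-spread* if $\rho(X_J=x)\le t/q_J$ for all $J$ and $x$.

A *pool* $Y$ is a random multiset of vertices for each slot. The multiplicities $Y_a(v)$, for $v$ in the layer of $a$, are independent Poisson variables of mean $1/q_a$. So each slot holds at most $\ell$ vertices on average. Write $Y+x$ for the pool with the tuple $x$ added, and define
$$\rho[Y]=\sum_x\rho(x)\prod_aq_aY_a(x_a).$$
If $\rho$ has mass at most 1, the Poisson law gives, for every non-negative function $h$,
$$\mathbb E\big(\rho[Y]\,h(Y)\big)=\sum_x\rho(x)\,\mathbb E\,h(Y+x), \tag{5}$$
$$\mathbb E\,\rho[Y]^2=\sum_{x,x'}\rho(x)\rho(x')\prod_a\big(1+q_a1_{x_a=x'_a}\big)\le\sum_Jq_J\max_x\rho(X_J=x). \tag{6}$$

Put $T=m^{\omega/8}$.

**Lemma 5.** *There are constants $B$ and $0<c\le\omega/8$ with the following property. Let $D\subseteq E$ have at least $m^{-c}N$ columns, and let $j_0$ be a layer. Then some vertex of layer $j_0$ met by $D$ has a random derivation such that:*

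- *it uses only columns of $D$;*
- *it has a fixed shape, with at most $B$ columns and slots;*
- *its tuple of inputs and its tuple of outputs are each $T$-spread.*

We call a vertex with such a random derivation *derivable in $D$*.

*Proof.* Fix an integer $S$ with $b(1-\theta)^S\le\omega/16$. All shapes will have depth at most $S+1$, which determines $B$. In this proof, $\lesssim$ hides a factor $m^{O(c)}$, where the implied constant does not depend on $c$. We choose $c$ last.

Repeatedly delete the columns at any vertex of layer $j$ whose degree is below $1/(2dm_j)$ times the original size of $D$. At least half of $D$ survives. Let $\pi$ be the uniform distribution on the survivors. Every surviving vertex $v$ of layer $j$, and every non-empty set $J$ of layers on one side, satisfy
$$\pi(e_j=v)\gtrsim1/m_j,\qquad \pi(e_J=x)\lesssim1/(\ell q_J). \tag{7}$$
The second bound is Lemma 2(a).

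*Natural derivations.* Given a shape and a root, generate a derivation from the top down. Draw each column from $\pi$, conditioned on containing the vertex being derived. We call this the *natural* law.

Consider a column that derives a vertex of layer $j$. Given everything generated earlier, it takes prescribed values on a set $J$ of its output slots with probability $\lesssim m_j/(\ell q_jq_J)=1/q_J$. Multiplying over the columns gives
$$\text{for each root, the outputs of a natural derivation are }m^{O(c)}\text{-spread.} \tag{8}$$

If the root is itself drawn from its marginal under $\pi$, then the inputs satisfy
$$\Pr[X_J=x]\lesssim1/(\ell q_J)\qquad(J\ne\emptyset). \tag{9}$$
For the trivial shape this is (7). Otherwise, split $J$ into non-empty parts $J_i$, $i\in I$, according to the sub-derivations. Induction and (7) give $\sum_v\Pr[X_{J_i}=x_{J_i}\mid e_i=v]\lesssim q_i/q_{J_i}$. Therefore
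$$\Pr[X_J=x]\lesssim\frac1{\ell q_I}\prod_{i\in I}\frac{q_i}{q_{J_i}}=\frac1{\ell q_J}.$$

It remains to make the inputs spread for a *fixed* root.

*The induction.* Fix a shape. Call a vertex $v$ *$t$-good* if its natural law dominates a measure $\rho_v$ of mass $\gtrsim1$ whose inputs are $m^{O(c)}t$-spread. For one of the two sides, we maintain a shape and a number $t_j\in[1,q_j]$ for each of its layers $j$, such that
$$\pi(\text{every }e_j\text{ on this side is }t_j\text{-good})\gtrsim1. \tag{10}$$
For either side, (10) holds with trivial shapes and $t_j=q_j$.

Let $i$ range over the layers of the other side. We show that (10) holds for that side with numbers $t_i$ satisfying
$$\prod_it_i\lesssim\Big(\prod_jt_j\Big)^{1-\theta}. \tag{11}$$
If that side has no layers, there is nothing to prove.

Set $\rho_v=0$ for vertices that are not good. Take a pool $Y$ for all input slots of the current shapes. Identifying each measure with the measure it induces on its inputs, define
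$$f_j(v)=\rho_v[Y],\qquad f(e)=\prod_jf_j(e_j),\qquad f_i(v)=\mathbb E_\pi\big(f(e)\mid e_i=v\big).$$
The functions $f_j$ are independent for different $j$, because they use different slots. Let $\bar f_j$ and $\bar f$ be the $\pi$-averages of $f_j$ and $f$. Note that $\bar f$ is also the average of every $f_i$.

Consider the measure $Q(Y,e)=\Pr[Y]\,\pi(e)f(e)$. Its mass is $\gtrsim1$, and its marginal on columns is at most $\pi$. Independence, (6) and (9) give
$$Q\big(f_j(e_j)\le u\big)\le u,\qquad \int f_j(e_j)\,dQ\lesssim t_j,$$
$$\int\bar f_j\,dQ\le\mathbb E\bar f_j^{\,2}\lesssim1,\qquad \int\bar f\,dQ=\mathbb E\bar f^{\,2}\lesssim1 .$$
Apply Markov's inequality, and then pigeonhole over dyadic ranges. We obtain numbers $u_j$, numbers $t_i\in[1,q_i]$, and an event $\mathcal F$ with $Q(\mathcal F)\gtrsim1$ on which:

- $\bar f\lesssim1$, and $\bar f_j\lesssim1$ for all $j$;
- $u_j\le f_j(e_j)<2u_j$, where $1\lesssim u_j\lesssim t_j$;
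- $f_i(e_i)\ge t_i$ if $t_i>1$, and $f_i(e_i)<2t_i$ if $t_i<q_i$.

Put $x=\prod_ju_j$ and $y=\prod_it_i$. For some $Y$, the set $E'=\{e:(Y,e)\in\mathcal F\}$ has $\pi(E')\gtrsim1/x$, and so $|E'|\gtrsim N/x$. By (7) and the bounds on the averages, $E'$ meets $\lesssim m_j/u_j$ vertices of layer $j$ and $\lesssim m_i/t_i$ vertices of layer $i$. Since $u_j\lesssim q_j$ and $t_i\le q_i$, its side products are $\lesssim q/x$ and $\lesssim q/y$. Lemma 1 now gives
$$\min(x,y)\max(x,y)^\theta\lesssim x .$$
If $y\le x$, then $y\lesssim x^{1-\theta}$. If $y>x$, then $y\lesssim1$. In both cases (11) follows.

We must still check (10) for the new side. If $t_i=q_i$, use the trivial shape in layer $i$. Otherwise, use the shape that consists of one column followed by the current shapes. For a vertex $v$ of layer $i$, let $\rho_v^0$ be the measure that draws $e\ni v$ naturally and continues with the measures $\rho_{e_j}$. Then $\rho^0_v[Y]=f_i(v)$.

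Define $\rho_v$ by multiplying the $\rho^0_v$-mass of each derivation by $\Pr\big[\rho^0_v[Y+X]<2t_i\big]$, where $X$ is its tuple of inputs. By (5), for any values $x_J$,
$$\rho_v(X_J=x_J)\le\mathbb E\big(f_i(v)\,1_{f_i(v)<2t_i}\,1_{x_J\subseteq Y}\big)\le2t_i/q_J .$$
The mass of $\rho_v$ is $\mathbb E\big(f_i(v)1_{f_i(v)<2t_i}\big)$, which is at least $Q(\mathcal F,e_i=v)/\pi(e_i=v)$. Hence, on at least half of $\mathcal F$ as measured by $Q$, all the measures $\rho_{e_i}$ have mass at least $Q(\mathcal F)/(2d)$. The column marginal of $Q$ is at most $\pi$, so (10) follows.

*Conclusion.* Perform $S$ or $S+1$ steps, ending on the side of $j_0$. Then $t_{j_0}\lesssim m^{\omega/16}$. Take a good vertex $v$ of layer $j_0$ and normalize $\rho_v$. Its inputs are $m^{\omega/16+O(c)}$-spread, and by (8) its outputs are $m^{O(c)}$-spread. For small $c$, both are $T$-spread. □

The next lemma writes any sum of derivable vertices using a constant number of columns per term. The support of the remainder is bounded independently of the number of terms.

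**Lemma 6.** *Let $r_1,\dots,r_s$, with $s=m^{O(1)}$, be derivable in $D$ with a common shape. Repetitions are allowed. Then*
$$\sum_{h=1}^s\mathbf 1_{r_h}=\sum_{e\in D}z_e\mathbf 1_e+g,$$
*where $\|z\|_0=O(s)$, $\|z\|_1=O(s\log m)$ and $\|g\|_0=O(\ell T\log^2m)$.*

*Proof.* Let $U$ be a non-empty set of indices. Choose $h\in U$ uniformly, a random derivation of $r_h$, and an independent pool $Y$ for all slots. This triple is an edge with label $h$ in a bipartite multigraph. It joins the left state $Y+\text{inputs}$ to the right state $Y+\text{outputs}$. Its weight is its probability.

Given $h$, the left state has density $\rho[\,\cdot\,]$ with respect to the law of a pool, where $\rho$ is the law of the inputs. This is (5). By (6), the expected value of this density at the left state is $O(T)$. The same holds on the right.

Keep the edges for which both densities are $O(T)$ and $Y$ has $O(\ell)$ elements. By Markov's inequality, they have total weight at least $1/2$. At a state $\Sigma$, the kept edges with any one label weigh at most $O(T)\Pr[Y=\Sigma]/|U|$.

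Repeatedly delete any state $\Sigma$ whose edges weigh less than $\Pr[Y=\Sigma]/8$. This removes weight at most $1/4$, so some edges survive. Every surviving state sees $\Omega(|U|/T)$ distinct labels. We can therefore walk greedily for $\Omega(|U|/T)$ steps, and for at least one step, without repeating a label.

Put $\epsilon_h=1$ if the edge with label $h$ is traversed from left to right, and $\epsilon_h=-1$ otherwise. Add the identities (4) with these signs. In each slot the terms telescope to the difference between the first and last states. They leave only $O(\ell)$ non-zeros.

Repeat with the indices that have no sign yet. After $O(T\log m)$ walks, all of $U$ is signed. The vector $\sum_{h\in U}\epsilon_h\mathbf 1_{r_h}$ is then a signed sum of $O(|U|)$ columns plus an $O(\ell T\log m)$-sparse vector.

After reversing all signs if necessary, the set $U^+$ of positive indices has at most $|U|/2$ elements, and
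$$\sum_{h\in U}\mathbf 1_{r_h}=2\sum_{h\in U^+}\mathbf 1_{r_h}-\sum_{h\in U}\epsilon_h\mathbf 1_{r_h}.$$
Start with all the indices and recurse on $U^+$. There are $O(\log m)$ levels. Level $i$ uses $O(s/2^i)$ columns, with coefficients $\pm2^i$. □

### 2.5 Cancelling the rounding error

We first set aside some columns that the cancellation will not use. *Reserve* each column with $\nu_e^2\le2$ independently with probability $\beta/8$. By Chernoff bounds, we can fix an outcome in which $\Omega(N)$ columns are reserved, with at most $\beta\deg(v)/4$ of them at each vertex $v$.

Put $\delta=m^{-c/(4d)}$, and round the entries of each $p_{e,v}$ to multiples of $\delta$. Two columns are in the same *class* if their rounded parts agree in every layer. There are at most $(3/\delta)^d\le m^{c/3}$ classes.

We define vertex sets $V_0\supseteq V_1\supseteq\cdots$, starting with the set $V_0$ of all vertices.

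- $E_i$ is the set of unreserved columns with all their vertices in $V_i$.
- A part $p_{e,v}$ is *$i$-usable* if $e\in E_i$ and $v$ is derivable in the set of columns of $E_i$ that belong to the class of $e$.
- $V_{i+1}$ is the set of vertices $v$ with at least $(1-\beta/2)\deg(v)$ parts that are $i$-usable.

In any one class and layer, fewer than $m^{-c}N$ columns of $E_i$ have a part that is not $i$-usable. Otherwise Lemma 5, applied to those columns, would give a contradiction.

Let $b_i$ be the total degree of the vertices outside $V_i$. A vertex outside $V_{i+1}$ has at least $\beta\deg(v)/4$ unreserved parts that are not $i$-usable. Hence $b_{i+1}\le(4d/\beta)(b_i+m^{-2c/3}N)$, and
$$b_i\le O(1)^i\,m^{-2c/3}N. \tag{12}$$

**Lemma 7.** *Let $u$ be supported on $s$ vertices of $V_{i+1}$. Then $u=Pz+g+u'$, where:*

- *$z$ is supported on $O(s)$ columns of $E_i$, and $\|z\|_1=O(\log m)\|u\|_1$;*
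- *$\|g\|_0\le\ell m^{\omega/4}$;*
- *$u'$ is supported on $O(s)$ vertices of $V_i$, and $\|u'\|_1\le\sqrt\delta\,\|u\|_1$.*

*Proof.* Let $v\in V_{i+1}$. By (3), the $i$-usable parts at $v$ satisfy $\sum pp^{\mathsf T}\succeq(\beta/2)\deg(v)I$. Their symmetric convex hull therefore contains the ball of radius $\sqrt{\beta/2}$. Taking a basic solution of least $\ell_1$ norm, we write $u_v$ as a combination of at most $b$ of them. In total, $u$ is a sum of $O(s)$ terms $\alpha p_{e,v}$ with $\sum|\alpha|=O(\|u\|_1)$.

In each term, replace $p_{e,v}$ by its rounded value. Replace $\alpha$ by zero if $|\alpha|<\delta\|u\|_1/s$, and otherwise by the nearest signed integer power of $1+\delta$. The error has norm $O(\delta)\|u\|_1$ and goes into $u'$.

Group the terms by layer, class, shape of derivation and coefficient. There are $O(m^{c/3}\delta^{-1}\log m)$ groups.

For a class, let $\Lambda$ be the linear map that sends $\mathbf 1_v$ to the rounded part of that class in the layer of $v$, placed at $v$. Each group has the form $\alpha\Lambda\sum_h\mathbf 1_{r_h}$, and we apply Lemma 6 to the sum. For a column $e$ of the class, $\Lambda\mathbf 1_e$ differs from column $e$ of $P$ by $O(\delta)$, and only on the vertices of $e$. These differences also go into $u'$. Thus
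$$\|u'\|_1=O(\delta\log m)\|u\|_1\le\sqrt\delta\,\|u\|_1 .$$
The remainders from all the groups form $g$. It has at most $\ell Tm^c\le\ell m^{\omega/4}$ non-zeros. □

### 2.6 The lower bound

**Theorem 1.** *Fix an integer $b\ge1$ and $0<\xi\le1$. There is $c_0>0$ such that the following holds for all large $m$. Let $m^\xi\le k\le m$ and $n\ge m^\xi k(m/k)^b$. If a real $m\times n$ matrix with at most $2b$ non-zeros per column has approximation factor $C$, then*
$$C\ge m^{c_0\log m}.$$

*Proof.* Let $t=\lfloor c_1\log m\rfloor$ for a small constant $c_1>0$. Put
$$\varepsilon=\delta^{t/2}=m^{-\Theta(\log m)},\qquad L=\lceil\ell m^{\omega/2}\rceil .$$
By (12), $b_t=o(N)$. Since $N\ge k\gg L$, there is a set $H$ of $L$ reserved columns with all their vertices in $V_t$.

For each $x\in\{0,1\}^H$, apply Lemma 7 to $Px$, then to the resulting error, and so on for $t$ rounds. This gives
$$Px=Pz_x+g_x+u_x,$$
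where:

- $z_x$ vanishes on $H$ and has $O(1)^tL$ non-zeros, which is at most $k/3$ when $c_1$ is small;
- $\|g_x\|_0\le t\ell m^{\omega/4}$;
- $\|z_x\|_1\le m^{O(1)}$ and $\|u_x\|_1\le m^{O(1)}\varepsilon$, and consequently $\|g_x\|_1\le m^{O(1)}$.

Round the entries of $g_x$ to multiples of $\varepsilon$, and move the difference into $u_x$. There are now only $\exp(O(\ell m^{\omega/4}\log^3m))$ possible vectors $g_x$.

By Lemma 4, $u_x\in Z+Pz'_x$ for some $z'_x$ with $\|z'_x\|_1\le m^{O(1)}\varepsilon$. Let $W$ be the sum of $Z$ and the coordinate space of the layers that are not large. Then $\dim W=O(\ell m^{\omega/4})$, and
$$h_x=x-z_x-z'_x\quad\text{satisfies}\quad\tilde Ah_x\in g_x+W .$$

Give the range of $\tilde A$ the norm $\|w\|_*=\min\{\|z\|_1:\tilde Az=w\}$. For a fixed value of $g_x$, the vectors $\tilde Ah_x$ lie in an affine space of dimension at most $\dim W$. They have diameter $m^{O(1)}$ in this norm. By the usual volume bound, they can be split into $(m^{O(1)}/\varepsilon)^{\dim W}$ sets of diameter at most $\varepsilon$.

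Over all values of $g_x$, this gives $\exp(O(\ell m^{\omega/4}\log^3m))<2^L$ sets. So two different vectors $x,x'$ fall in the same set. For some $z''$ with $\|z''\|_1\le\varepsilon$, we then have
$$\tilde y=h_x-h_{x'}-z''\in\ker\tilde A .$$

The vector $y$ with $y_e=\tilde y_e/\nu_e$ lies in the kernel of the perturbed layered matrix, which is $2C$-stable. At a column of $H$ where $x$ and $x'$ differ, we have $|y_e|\ge1/2$. The set $H\cup\operatorname{supp}z_x\cup\operatorname{supp}z_{x'}$ has at most $k$ elements. Outside this set, $y$ has $\ell_1$ norm at most $m^{O(1)}\varepsilon$, because every $\nu_e\ge1$. Stability gives
$$\tfrac12\le2C\,m^{O(1)}\varepsilon,$$
which proves the theorem. □

## 3 Matching constructions

Both constructions use the following standard expanders. We write $\Gamma(S)$ for the set of neighbors of $S$.

**Claim 1.** *Fix $d$ and $1\le\gamma<d$. There is $c>0$ such that, whenever $k\le cm$ and $n\le ck(m/k)^\gamma$, some bipartite graph with $n$ left vertices of degree $d$ and $m$ right vertices satisfies $|\Gamma(S)|\ge(d-\gamma)|S|$ for all left sets $S$ with $|S|\le2k$.*

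*Proof.* Choose the neighborhoods independently at random. The probability that some set of size $s$ fails is at most $[(en/s)\,2^d(2ds/m)^\gamma]^s$. The bracket is non-decreasing in $s$, and for small $c$ it is at most $1/4$ at $s=2k$. □

Part (a) of the next theorem is known [BGI+08, IR13] and is included for comparison.

**Theorem 2.** *Assume the hypotheses of Claim 1, and let $2\le k\le n$.*

*(a) If $\gamma<d/2$, some binary $m\times n$ matrix with $d$ ones per column has approximation factor $1+2d/(d-2\gamma)$.*

*(b) If $\gamma<d-1$, some real $m\times n$ matrix with $d$ non-zeros per column has approximation factor $n^{O(\log k)}$.*

*Proof.* Suppose that the entries of $A$ lie in $[-1,1]$, and that $\|z\|_1\le R\|Az\|_1$ for all $2k$-sparse $z$. Decode to a $k$-sparse vector $x^\#$ minimizing $\|Ax-Ax^\#\|_1$. If $x^*$ is a best $k$-sparse approximation of $x$, then $\|A(x^\#-x^*)\|_1\le2d\sigma_k(x)$. So the approximation factor is at most $1+2dR$.

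(a) The RIP-1 inequality of [BGI+08] says that expansion $(1-\epsilon)d$ on sets of size at most $2k$ implies $\|Az\|_1\ge d(1-2\epsilon)\|z\|_1$ for $2k$-sparse $z$. Thus we may take $R=1/(d-2\gamma)$.

(b) Put independent uniform entries from $[-1,1]$ on the edges, and let $\eta=d-1-\gamma$. Consider an integer vector $z$ whose support $S$ has size $1\le s\le2k$, and put $H(z)=\prod_{e\in S}|z_e|$. Expansion of the level sets of $z$ gives
$$\sum_{r\in\Gamma(S)}\log\max_{e\sim r}|z_e|=\int_0^\infty\big|\Gamma(\{e:\log|z_e|>u\})\big|\,du\ge(1+\eta)\log H(z).$$
The rows are independent, so
$$\Pr\big[\|Az\|_\infty\le3k\big]\le(3k)^{ds}H(z)^{-1-\eta}.$$

The sum of $H(z)^{-1-\eta/2}$ over all integer vectors with $s$ non-zeros is $O(n)^s$. Choose a large integer constant $K_1$. By a union bound, there is a matrix for which every non-zero $2k$-sparse integer vector $z$ satisfies
$$\|Az\|_\infty\le3k\quad\Longrightarrow\quad H(z)<n^{K_1\|z\|_0}. \tag{13}$$

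Let $x$ be $2k$-sparse with $\|x\|_\infty=1$, and put $t=\lceil\log_2(2k)\rceil$. Suppose that $\|Ax\|_\infty\le n^{-2K_1t}$. For $0\le i\le t$, round $n^{2K_1i}x$ towards zero to an integer vector $z^{(i)}$, and let $s_i=\|z^{(i)}\|_0$. Then $\|Az^{(i)}\|_\infty\le1+2k\le3k$.

For $i\ge1$, at least $s_{i-1}$ entries of $z^{(i)}$ have magnitude $n^{2K_1}$ or more. So (13) gives $s_i>2s_{i-1}$. Since $s_0\ge1$, we get $s_t>2k$, a contradiction. Hence $R\le2k\,n^{2K_1t}=n^{O(\log k)}$. □

**Corollary 1.** *Fix an even $d\ge4$ and $0<\kappa<\mu<1$. Let $k=\lceil n^\kappa\rceil$, $m=\lceil n^\mu\rceil$ and $\gamma=(1-\kappa)/(\mu-\kappa)$. The best approximation factor of a real $m\times n$ matrix with at most $d$ non-zeros per column is $O(1)$ if $\gamma<d/2$. It is $n^{\Theta(\log n)}$ if $d/2<\gamma<d-1$.*

*Proof.* For the upper bounds, apply Theorem 2 with a slightly larger $\gamma$. For the lower bound, apply Theorem 1 with $b=d/2$ and a small $\xi$. □
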